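# The query complexity of choosing common poles for matrix-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as `sketchAAA` choose the poles of a rational approximant to a matrix-valued function $F$ from a few random probes. We ask how many queries any method needs for this choice. Let $F$ be normalized on a disc of radius $\rho\in(1,2]$. Suppose that it has an approximant with a common denominator of degree $d\le D/2$ and $L^2$ error $\varepsilon=\rho^{-D}$ on the unit circle. The goal is a denominator of the same degree with error $\varepsilon^{1-\gamma}$, where $\gamma\ge1/d$ is below an absolute constant and $\varepsilon^{-\gamma}$ exceeds a fixed power of $D$.

In the worst case, every randomized adaptive algorithm needs $\Omega(d/\gamma)$ scalar probes or products $F(z)v$, and $\Omega(d/\sqrt\gamma)$ products if $F(z)^T$ is also available. A two-stage sketching method, whose arithmetic cost we do not count, uses $D+O(d/\gamma)$ and $D+O(d/\sqrt\gamma)$ queries, respectively. The bounds match when $d$ is proportional to $D$. Both directions use an error estimate for complex Gaussian sketches, including tensorized ones, that holds for all denominators at once.

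## 1 Introduction

A common way to solve a nonlinear eigenvalue problem $F(z)x=0$ is to replace $F$ by a rational function $P/q$, with a matrix polynomial $P$ and a scalar denominator $q$. We study how much information about $F$ is required to choose $q$.

The AAA algorithm [11] and its set-valued version [10] choose $q$ from samples on a finite set $\Sigma$. Elsworth and Güttel [6] applied AAA to one scalar surrogate $u^TF(z)v$. Güttel, Kressner and Vandereycken [8] found that a few surrogates work much better, and their method `sketchAAA` uses $\ell$ probes at a cost of $\ell|\Sigma|$ scalar queries. For an approximation operator fixed independently of the probes, they proved that a small $\ell$ preserves the error up to a modest factor with high probability. As they point out, this does not cover poles computed from the sketch, and their bound for tensorized probes treats only $\ell=1$.

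One might hope that a better analysis, or a method that adapts its points and probes, would find near-best poles at the cost of a few scalar approximation problems. We show that this is impossible in the worst case.

We work on the unit disc. For an $m\times n$ function $F(z)=\sum_kF_kz^k$, put
$$\|F\|^2=\sum_k\|F_k\|_F^2,\qquad \|F\|_\rho^2=\sum_k\rho^{2k}\|F_k\|_F^2 .$$
A *denominator of degree $d$* is a polynomial $q(z)=\prod_{i=1}^d(1-\alpha_iz)$ with $|\alpha_i|<1$, where $\alpha_i=0$ is allowed. Its error is
$$e_d(F,q)=\min_{\deg P\le d}\|F-P/q\| .$$
Fix $1<\rho\le2$ and an integer $D\ge2$, and let $\varepsilon=\rho^{-D}$. Call $F$ *admissible* if $\|F\|_\rho\le1$ and $e_d(F,q_*)\le\varepsilon$ for some $q_*$. Thus $D$ Taylor terms reach accuracy $\varepsilon$, and so does a rational function of degree $d$.

For every admissible $F$, an algorithm must return, with probability at least $2/3$, a denominator satisfying
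$$e_d(F,q)\le\varepsilon^{1-\gamma}. \tag{1}$$
In other words, it may lose a fraction $\gamma$ of the digits. It knows $\rho,D,d,\gamma,m,n$ and receives exact answers to queries of one of four kinds:

| Model | Answer to one query |
|---|---|
| full | $v^T\operatorname{vec}F(z)$ |
| tensorized | $u^TF(z)v$ |
| one-sided | $F(z)v$ |
| two-sided | $F(z)v$ or $F(z)^Tu$ |

The point $z$ in the closed unit disc and the vectors may depend, measurably, on all earlier answers and on a random seed. Let $Q_{\rm full},Q_{\rm tens},Q_{\rm one},Q_{\rm two}$ be the smallest numbers of queries that suffice for all matrix sizes. Arithmetic is not counted.

**Theorem 1.1.** *There are absolute constants $c,C>0$ with the following property. If*
$$d\le D/2,\qquad 1/d\le\gamma\le c,\qquad \varepsilon^{-\gamma}\ge D^C, \tag{2}$$
*then*
$$\frac{cd}{\gamma}\le Q_{\rm full},\,Q_{\rm tens},\,Q_{\rm one}\le D+\frac{Cd}{\gamma},\qquad\quad \frac{cd}{\sqrt\gamma}\le Q_{\rm two}\le D+\frac{Cd}{\sqrt\gamma}.$$
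*The lower bounds persist if the output may have degree $\lfloor(1+\gamma)d\rfloor$.*

The first pair of bounds matches up to a constant for $d\ge\gamma D$, and the second for $d\ge\sqrt\gamma D$. For example, let $\rho=2$, let $d=\lfloor D/2\rfloor$ be large, and ask for error $D^C\varepsilon$. The complexity is then $\Theta(d^2/\log d)$ in the first three models and $\Theta(d^{3/2}/\sqrt{\log d})$ in the fourth.

We are not aware of an earlier query lower bound for this problem. The closest results are those of Amsel et al. [1] on approximating a single matrix from a finite family $\mathcal F$. They show that about $\log|\mathcal F|$ one-sided or $\sqrt{\log|\mathcal F|}$ two-sided products are necessary and sufficient. We borrow their use of a single row and of a small square matrix as hard shapes. Further separations between one-sided and two-sided access appear in [4, 5, 9]. Comparing a planted Gaussian model with an unplanted one is also an established technique [14]. The new difficulty here is that the point $z$ is adaptive too, and that exact values at nearby points reveal derivatives of high order.

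On the side of upper bounds, the small-ball estimates in [3, 8, 13] concern fixed matrices or functions. For fixed support points one could apply a tensorized subspace embedding [2] to the space of linearized residuals. That takes at least $d+1$ probes, whatever loss is tolerated. Our Theorem 3.5 applies to far fewer probes.

Section 2 describes the sketches and the algorithm. Section 3 analyzes sketches when the poles depend on the probes and proves the upper bounds. Section 4 proves the lower bounds.

## 2 Surrogate functions and a two-stage algorithm

Throughout, Gaussian vectors have independent standard complex entries, with $\mathbb E|\xi|^2=1$. We use three sketches built from independent Gaussian vectors and assign to each an *effective size* $N$:
$$\begin{aligned}
&\text{tensorized:}&&\mathcal SG=(u_i^TGv_i)_{i\le\ell},&&N=\ell,\\
&\text{two-sided:}&&\mathcal SG=(Gv_i,\;G^Tu_i)_{i\le k},&&N=k^2,\\
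&\text{full:}&&\mathcal SG=(v_i^T\operatorname{vec}G)_{i\le\ell},&&N=\ell .
\end{aligned}$$
The first and last are the surrogates of [8]. We regard $\mathcal SG$ as one vector-valued function. Let $\mathcal P$ be the space of scalar polynomials of degree less than $D$, and let $\Sigma$ be the set of $D$th roots of unity.

The algorithm spends one probe on all of $\Sigma$. The result tells it where to evaluate the other probes.

**Algorithm 1** (two-stage sketching)

1. Draw Gaussian $u,v$ and query $u^TF(z)v$ on $\Sigma$. Let $g\in\mathcal P$ interpolate these values. Choose $q_1$ with $e_d(g,q_1)$ within $\varepsilon$ of its infimum.
2. Let $\mathcal K\subset\mathcal P$ consist of the Taylor truncations of the scalar functions $P/q_1^4$ with $\deg P\le4d+3$, and let $r=\dim\mathcal K$. Choose $z_1,\dots,z_r\in\Sigma$ maximizing the modulus of the interpolation determinant of $\mathcal K$. Let $L_i\in\mathcal K$ be the Lagrange functions.
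3. Draw a tensorized sketch with $\ell=\lceil16/\gamma\rceil$, or a two-sided sketch with $k=\lceil4/\sqrt\gamma\rceil$. Query it at $z_1,\dots,z_r$. This determines $\mathcal S\widetilde G$ for $\widetilde G=\sum_iF(z_i)L_i$.
4. Return $q$ with $e_d(\mathcal S\widetilde G,q)$ within $\varepsilon$ of its infimum.

The cost is $D+r\ell$ or $D+2rk$ queries, with $r\le4d+4$. A tensorized query can be answered by one query of any other kind, so these counts are the ones claimed in Theorem 1.1.

## 3 Analysis of sketches when the poles depend on the probes

### 3.1 Preliminaries

We write $X\lesssim Y$ if $X\le D^{C'}Y$ for an absolute constant $C'$. These exponents never depend on the constant $C$ in (2), which is chosen last.

Let $T$ be the backward shift, $(TF)_s=F_{s+1}$. For $\varphi\in H^\infty$, define $(\varphi(T)F)_s=\sum_i\varphi_iF_{i+s}$. This operator is the adjoint of multiplication by $\overline{\varphi(\bar z)}$ on the Hardy space $H^2$. Hence $\varphi\mapsto\varphi(T)$ is multiplicative and $\|\varphi(T)\|\le\|\varphi\|_\infty$. It acts entrywise, so it commutes with sketching.

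On $\mathcal P$ we have $T^D=0$, and only the first $D$ coefficients of $\varphi$ matter. For any norm $|\cdot|$ on $\mathcal P$ in which $T$ is a contraction,
$$|\varphi(T)x|\le\sqrt D\,\|\varphi\|\,|x|\qquad(\varphi\in H^2). \tag{3}$$

To a denominator $q$ of degree $d$ we attach the Blaschke product
$$b_q(z)=z\prod_{i=1}^d\frac{z-\alpha_i}{1-\bar\alpha_iz}.$$
The operator $b_q(T)$ is the adjoint of an isometry, and its kernel is $\{P/q:\deg P\le d\}$. Therefore
$$e_d(F,q)=\|b_q(T)F\|. \tag{4}$$

We need the following quantitative form of Carleson's corona theorem; see [15] and [12, Appendix 3].

**Theorem 3.1.** *Suppose that finitely many $\psi_i\in H^\infty$ satisfy $\delta^2\le\sum_i|\psi_i(z)|^2\le1$ for $|z|<1$, where $\delta>0$. Then there are $\chi_i\in H^\infty$ with $\sum_i\chi_i\psi_i=1$ and $\|\chi_i\|_\infty\le C_0\delta^{-2}\log^{3/2}(2/\delta)$, where $C_0$ is absolute.*

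We also use the familiar device of an independent auxiliary sample.

**Lemma 3.2.** *Let $u',v'$ be independent Gaussian vectors, independent of a random element $\omega$. Let $\mathcal E$ be an event for $(\omega,u',v')$ of probability at least $1-1/1600$. With probability at least $0.99$ over $\omega$, the following holds: for every matrix polynomial $X$ there are $u',v'$ for which $\mathcal E$ occurs and $\|X\|\le\sqrt2\,\|u'^TXv'\|$.*

*Proof.* By Markov's inequality, $\operatorname{Prob}(\mathcal E^c\mid\omega)<1/16$ with probability at least $0.99$. The variable $Z=\|u'^TXv'\|^2$ has mean $\|X\|^2$. The second moment of a positive semidefinite form in a complex Gaussian vector is at most twice its squared mean. Applying this to $u'$ and then to $v'$ gives $\mathbb EZ^2\le4\|X\|^4$. By the Paley–Zygmund inequality, $\operatorname{Prob}(Z\ge\|X\|^2/2)\ge1/16$, so this event meets $\mathcal E$. ∎

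### 3.2 Relations between probes

We first show that any $N$ polynomials satisfy approximate linear relations whose coefficients are nowhere all small. The statement was suggested by the Hilbert–Burch theorem of commutative algebra.

**Lemma 3.3.** *Let $g_1,\dots,g_N\in\mathcal P$ with $\sum_s\|g_s\|^2\le M^2$. There are $N(D+1)$ polynomials $a^\nu$ of degree at most $D$, with values in $\mathbb C^N$, such that*
$$\|a^\nu\|\le1,\qquad\Big\|\sum_sa^\nu_s(T)g_s\Big\|\le\varepsilon,\qquad\sum_\nu\|a^\nu(\lambda)\|_2^2\ge\Big(1+\frac{DM^2}{\varepsilon^2}\Big)^{-1/N}\quad(|\lambda|<1).$$

*Proof.* Define $H\colon H^2(\mathbb C^N)\to\mathcal P$ by $Ha=\sum_sa_s(T)g_s$, and put $\Gamma=HH^*$. By (3), $\|\Gamma\|\le DM^2$. Let
$$W=(I+\varepsilon^{-2}H^*H)^{-1}=I-H^*(\varepsilon^2+\Gamma)^{-1}H .$$
This operator is the identity on $z^DH^2(\mathbb C^N)$ and leaves $\mathcal P^N$ invariant. Take as the $a^\nu$ the polynomials $W^{1/2}(z^te_s)$ with $0\le t\le D$ and $1\le s\le N$. Each satisfies $\|a^\nu\|^2+\varepsilon^{-2}\|Ha^\nu\|^2=1$, which gives the first two claims.

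Fix $\lambda$ and set
$$\kappa(z)=\frac{\sqrt{1-|\lambda|^2}}{1-\bar\lambda z},\qquad\varphi(z)=\frac{z-\lambda}{1-\bar\lambda z}.$$
Let $J\colon\mathbb C^N\to H^2(\mathbb C^N)$ be the isometry $x\mapsto\kappa x$, so that $J^*a=\sqrt{1-|\lambda|^2}\,a(\lambda)$. Then
$$\operatorname{tr}(J^*WJ)=\sum_{t\ge0}\sum_s\|J^*W^{1/2}(z^te_s)\|_2^2\le\sum_\nu\|a^\nu(\lambda)\|_2^2, \tag{5}$$
because the terms with $t\ge D$ add up to $N|\lambda|^{2D}$.

The functions $\kappa\varphi^te_s$ form an orthonormal basis of $H^2(\mathbb C^N)$. Moreover, $H(\varphi a)=\Phi Ha$ with $\Phi=\varphi(T)|_{\mathcal P}$. Expanding $\Gamma$ in this basis gives $\Gamma-(HJ)(HJ)^*=\Phi\Gamma\Phi^*$.

On $H^2$, the operator $\varphi(T)$ is a partial isometry with a one-dimensional kernel. Thus $\Phi^*\Phi=I-yy^*$ with $\|y\|\le1$. Sylvester's determinant identity now yields
$$\det(J^*WJ)=\frac{\det(\varepsilon^2+\Phi\Gamma\Phi^*)}{\det(\varepsilon^2+\Gamma)}=\frac{\det(\varepsilon^2+\Gamma-\Gamma^{1/2}yy^*\Gamma^{1/2})}{\det(\varepsilon^2+\Gamma)}=1-y^*\Gamma(\varepsilon^2+\Gamma)^{-1}y .$$
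The last expression is at least $\varepsilon^2/(\varepsilon^2+\|\Gamma\|)$. The third claim follows from (5) and the arithmetic–geometric mean inequality. ∎

The next lemma transfers a relation from one probe to a fresh one. Its proof is a quantitative version of a classical fact [7]: in a linear space of matrices, every element maps the kernel of an element of maximal rank into the range of that element.

**Lemma 3.4.** *Let $|\cdot|$ be a fixed Hilbert norm on $\mathcal P$ in which $T$ is a contraction. Let $G$ have entries in $\mathcal P$, let $u,v,u',v'$ be independent Gaussian vectors, and fix $\eta,\delta>0$. With probability at least $1-2\delta$, every $a\in H^2$ with $\|a\|\le1$ satisfies*
$$|a(T)\,u^TGv|\le\eta\quad\Longrightarrow\quad|a(T)^4\,u'^TGv'|\le8D^{5/2}\eta/\delta .$$

*Proof.* We may truncate $a$ and assume $a\in\mathcal P$. First let $x=\sum_r\xi_rx_r$, with fixed $x_r\in\mathcal P$ and Gaussian $\xi$, and let $x'$ be an independent copy. We claim that, with probability at least $1-\delta$,
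$$\|a\|\le1,\ \ |a(T)x|\le\eta\quad\Longrightarrow\quad|a(T)^2x'|\le\sqrt{8/\delta}\,D\eta. \tag{6}$$

Let $H,H',M_r\colon(\mathcal P,\|\cdot\|)\to(\mathcal P,|\cdot|)$ map $a$ to $a(T)x$, $a(T)x'$ and $a(T)x_r$, respectively. Put
$$Y=(\eta^2+H^*H)^{-1},\qquad Z=I-HYH^*=\eta^2(\eta^2+HH^*)^{-1}.$$
The Wirtinger derivative of $HY$ with respect to $\xi_r$ is $ZM_rY$. Gaussian integration by parts therefore gives
$$\mathbb E\|Z^{1/2}H'Y^{1/2}\|_F^2=\mathbb E\sum_r\operatorname{tr}(M_r^*ZM_rY)=\mathbb E\sum_r\bar\xi_r\operatorname{tr}(M_r^*HY)=\mathbb E\operatorname{tr}(H^*HY)\le D .$$
So $\|Z^{1/2}H'Y^{1/2}\|^2\le D/\delta$ with probability at least $1-\delta$.

Assume this, and let $a$ satisfy the hypothesis of (6). Then $\|Y^{-1/2}a\|^2\le2\eta^2$. With $y=ZH'a$ and $a'=\eta^{-2}H^*y$, we have
$$a(T)x'=a'(T)x+y,\qquad\eta^2\|a'\|^2+|y|^2=|Z^{1/2}H'a|^2\le2D\eta^2/\delta .$$
Apply $a(T)$ to the first identity, commute it with $a'(T)$, and use (3). This proves (6).

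Now use (6) conditionally on $v$, for the pair $u^TGv$ and $u'^TGv$. Use it again conditionally on $u'$, for the pair $u'^TGv$ and $u'^TGv'$, with threshold $\sqrt{8D/\delta}\,\eta$. In the second application take the polynomial $a^2/\sqrt D$, whose norm is at most one. The two bounds combine to the stated one. ∎

### 3.3 An estimate for all denominators

**Theorem 3.5.** *Let $G$ have entries in $\mathcal P$, let $2^{-D}\le\varepsilon<1$, and let $\mathcal S$ be one of the sketches of section 2, with effective size $N\le D^2$. With probability at least $0.98$,*
$$\|b(T)G\|\lesssim\varepsilon^{-8/N}\big(\|b(T)\mathcal SG\|+\varepsilon\|G\|\big)\qquad\text{for all }b\in H^\infty\text{ with }\|b\|_\infty\le1. \tag{7}$$

*Proof.* Normalize $\|G\|=1$. We first treat the tensorized and two-sided sketches. For a finite list $y=(y_r)$ in $\mathcal P$, define
$$|x|_y^2=\min_{t_r\in\mathcal P}\Big(\Big\|x-\sum_rt_r(T)y_r\Big\|^2+\varepsilon^2\sum_r\|t_r\|^2\Big).$$
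This is a Hilbert norm, and it decreases when the list grows. Replacing $t_r$ by the truncation of $zt_r$ shows that $T$ is a contraction in it.

Let $y$ list the entries of $\mathcal SG$, and let $g'=u'^TGv'$ be a fresh probe. We show that $|g'|_y$ is small.

Consider the $N$ polynomials $g_{ij}=u_i^TGv_j$, with $i=j$ in the tensorized case and arbitrary $i,j\le k$ in the two-sided case. Let $y^{ij}$ be the part of $y$ that involves neither $u_i$ nor $v_j$. Each of the following statements fails with probability at most $10^{-4}$.

(i) We have $\sum\|g_{ij}\|^2\lesssim1$. This is Markov's inequality.

(ii) Whenever $(i',j')\ne(i,j)$, the polynomial $g_{i'j'}$ is a linear combination of the members of $y^{ij}$, with a coefficient vector of norm $\lesssim1$.

In the tensorized case (ii) is trivial. In the two-sided case with $j'\ne j$, write $g_{i'j'}=u_{i'}^T(Gv_{j'})$. We may replace $u_{i'}$ by its projection onto the span of the conjugated Taylor coefficients of $Gv_{j'}$, and this projection has expected squared norm at most $D$. If $j'=j$, then $i'\ne i$, and we exchange the two sides. Markov's inequality gives (ii).

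Apply Lemma 3.3 to the $g_{ij}$. Under (ii), each relation gives
$$|a^\nu_{ij}(T)g_{ij}|_{y^{ij}}\le\eta$$
for a deterministic $\eta\lesssim\varepsilon$. The norm here is independent of $u_i,v_j,u',v'$. We may thus apply Lemma 3.4 conditionally on $y^{ij}$, with $\delta=10^{-4}/(2N)$, for each pair $(i,j)$. That lemma holds for all $a$ at once, so it does not matter that $a^\nu_{ij}$ depends on the probes. Outside an event of total probability at most $3\cdot10^{-4}$, statement (i) holds and
$$|a^\nu_{ij}(T)^4g'|_y\lesssim\varepsilon\qquad\text{for all }\nu,i,j. \tag{8}$$

There are $N^2(D+1)\lesssim1$ functions $\psi=(a_{ij}^\nu)^4$. By (i), Lemma 3.3 and Hölder's inequality, they satisfy
$$\varepsilon^{8/N}\lesssim\sum_\psi|\psi(z)|^2\lesssim1\qquad(|z|<1).$$
Since $\log(1/\varepsilon)\le D$, Theorem 3.1 gives $1=\sum_\psi\chi_\psi\psi$ with $\|\chi_\psi\|_\infty\lesssim\varepsilon^{-8/N}$. Substitute $T$, apply the identity to $g'$, and use (3) and (8). We obtain $|g'|_y\lesssim\varepsilon^{1-8/N}$.

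Now apply $b(T)$ to the decomposition of $g'$ that attains $|g'|_y$. For every $b$ with $\|b\|_\infty\le1$, this gives
$$\|u'^T(b(T)G)v'\|\le|g'|_y\big(1+\sqrt D\,\varepsilon^{-1}\|b(T)\mathcal SG\|\big)\lesssim\varepsilon^{-8/N}\big(\varepsilon+\|b(T)\mathcal SG\|\big).$$
Lemma 3.2 yields (7) with probability at least $0.99$.

For the full sketch, apply the tensorized case to the row $(\operatorname{vec}G)^T$. The $u_i$ are then scalars, and $\max_i|u_i|^2\le100\ell$ with probability at least $0.99$. ∎

By (4), a denominator with error $\varepsilon\|G\|$ on the sketch has error $\lesssim\varepsilon^{1-8/N}\|G\|$ on $G$, however it was computed. In this estimate, $k$ probes on each side do the work of $k^2$ scalar probes.

### 3.4 Proof of the upper bounds in Theorem 1.1

For small $c$, condition (2) ensures that the sketches in Algorithm 1 have $N\le D^2$ and that $\varepsilon\le1/2$. Write $F=\sum_{t\ge0}z^{tD}F^{(t)}$, where $F^{(t)}$ has entries in $\mathcal P$ and $\|F^{(t)}\|\le\varepsilon^t$. The interpolant of $F$ on $\Sigma$ is $G=\sum_tF^{(t)}$. Hence $\|F-G\|\le3\varepsilon$ and $e_d(G,q_*)\le4\varepsilon$.

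In Step 1 we have $g=u^TGv$. By (4) and Markov's inequality, $e_d(g,q_1)\le41\varepsilon$ with probability at least $0.99$. Apply Lemmas 3.4 and 3.2 with the norm $\|\cdot\|$. Outside a further event of probability $0.01$,
$$e_{4d+3}(G,q_1^4)=\|b_{q_1}(T)^4G\|\lesssim\varepsilon .$$
So $\|G-X\|\lesssim\varepsilon$ for some $X$ with entries in $\mathcal K$.

In Step 2, Cramer's rule gives $|L_i|\le1$ on $\Sigma$, and the discrete Parseval identity gives $\|L_i\|\le1$. Since interpolation reproduces $X$,
$$\|G-\widetilde G\|\le(1+r\sqrt D)\|G-X\|\lesssim\varepsilon .$$

The sketch in Step 3 is independent of $\widetilde G$. With probability at least $0.99$ we have $e_d(\mathcal S\widetilde G,q_*)\lesssim\varepsilon$, and then the same holds for the output $q$. As $N\ge16/\gamma$, Theorem 3.5 gives
$$e_d(F,q)\lesssim\varepsilon^{1-\gamma/2}. \tag{9}$$
For large $C$ this implies (1). The total failure probability is at most $0.05$. ∎

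## 4 Lower bounds for adaptive probing

We hide a random polynomial $p$ in a few approximate linear relations among the Taylor coefficients of $F$. A successful output must reveal much about $p$, whereas each query reveals little.

### 4.1 A hard family of functions

Assume (2), and set
$$K=\varepsilon^{-\gamma},\qquad h=\lfloor d/2\rfloor,\qquad j=\lceil64\gamma d\rceil,\qquad R=\varepsilon^{-1/(d+j+1)},\qquad\eta=R^{-j}.$$
Then $j\le65\gamma d$. For small $c$ we have $j+1\le h/48$, and so $d+j+1\le4d/3\le2D/3$. It follows that
$$R\ge\rho^{3/2},\qquad R^{-d-1}\eta=\varepsilon,\qquad R^{\gamma d}\le K,\qquad\eta\le K^{-32}. \tag{10}$$
Also,
$$(1-R^{-2})^{-1}\le(1-\rho^2/R^2)^{-1}\le2/\log\rho=2D/\log(1/\varepsilon)\lesssim1.$$

Let
$$p(z)=z^d+\sum_{i=d-h}^{d-1}p_iz^i,$$
where $(p_i)$ is uniform in the ball of radius $r_0=1/(2\sqrt h)$ in $\mathbb C^h$. Then $\sum_i|p_i|\le1/2$, so $1/2\le|p|\le3/2$ on the unit circle. Let $\Pi$ be the orthogonal projection of $H^2$ onto
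$$E_p=\operatorname{span}\{zp,z^2p,\dots,z^jp\},$$
and put $A=I-(1-\eta)\Pi$.

Take independent standard complex Gaussians $\xi_0,\xi_1,\dots$ and define
$$x[\varphi]=\sum_i(A\varphi)_i\,\xi_i,\qquad f(z)=\sum_{i\ge0}x[z^i]\,(z/R)^i .$$
The variable $x[\varphi]$ has variance $\|A\varphi\|^2$, and $\operatorname{dist}(\varphi,E_p)\le\|A\varphi\|\le\|\varphi\|$.

For $\varphi\in H^\infty$, write $\varphi_R(z)=R^{d+1}\varphi(z/R)$. The $s$th coefficient of $\varphi(T)f$ is $R^{-d-1-s}x[z^s\varphi_R]$. For fixed $p$ and $\varphi$, therefore,
$$\Delta_p(\varphi)^2:=\mathbb E\|\varphi(T)f\|^2=R^{-2d-2}\sum_{s\ge0}R^{-2s}\|Az^s\varphi_R\|^2. \tag{11}$$

Let $k=\lceil\sqrt{8/\gamma}\,\rceil\le4/\sqrt\gamma$ and $N=k^2\le D^2$. Let $X$ be a matrix whose $N$ entries are independent copies of $f$, all with the same $p$. Its shape is $k\times k$ in the two-sided model and $1\times N$ in the other models. Zero rows can be appended if a square matrix is wanted.

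**Lemma 4.1.** *There is an absolute constant $C_1$ such that, for every $p$, the function $F=D^{-C_1}X$ is admissible with probability at least $0.98$.*

*Proof.* We have $\mathbb E\|X\|_\rho^2\le N/(1-\rho^2/R^2)\lesssim1$.

Factor $R^{-d}p(Rz)=\prod_i(z-\alpha_i)$. The moduli of its nonleading coefficients sum to at most $1/2$. Hence $|\alpha_i|<1$, and $|\prod_i(1-\bar\alpha_iz)|\ge1/2$ on the unit disc. Put $q_*=\prod_i(1-\alpha_iz)$ and $\varphi(z)=zR^{-d}p(Rz)$. By (4),
$$e_d(X,q_*)\le2\|\varphi(T)X\|.$$

Since $\varphi_R=zp$, we have $\|Az^s\varphi_R\|=\eta\|p\|$ for $s<j$. So (11) gives $\Delta_p(\varphi)\lesssim R^{-d-1}\eta=\varepsilon$. Two applications of Markov's inequality finish the proof. ∎

### 4.2 What a successful output reveals

Let $d'=\lfloor(1+\gamma)d\rfloor$. Since $e_{d'}\le e_d$, it suffices to consider outputs $q$ of degree $d'$. Let $b_q$ be the associated Blaschke product of degree $d'+1$, and put $\beta=(b_q)_R$. We say that $q$ *fits* $p$ if
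$$\operatorname{dist}(\beta,E_p)\le K^3\eta\qquad\text{and}\qquad\operatorname{dist}(z^j\beta,E_p)\le K^3. \tag{12}$$
This condition involves only $q$ and $p$.

**Lemma 4.2.** *For every $p$, with probability at least $0.97$, every $q$ with $e_{d'}(F,q)\le K\varepsilon$ fits $p$.*

*Proof.* Let $\hat f$ and $\hat X$ be the truncations of $f$ and $X$ to degree less than $D$. Since $R\ge\rho$, we have $\mathbb E\|f-\hat f\|^2\lesssim\varepsilon^2$. Thus $\|X-\hat X\|\lesssim\varepsilon$ with probability at least $0.99$.

As $d+j<D$, we can write $\hat f=\sum_{i<D}\xi_iG_i$, where the vector polynomial $G=(G_i)$ is determined by $p$. It satisfies $\|G\|\lesssim1$ and $\|b(T)G\|^2=\mathbb E\|b(T)\hat f\|^2$. The entries of $\hat X$ form a full sketch of $G$ of size $N\ge8/\gamma$. By Theorem 3.5, outside a further event of probability $0.02$,
$$\Delta_p(b)\lesssim K\big(\|b(T)X\|+\varepsilon\big)\qquad\text{whenever }\|b\|_\infty\le1 .$$

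If $e_{d'}(F,q)\le K\varepsilon$, this gives $\Delta_p(b_q)\lesssim K^2\varepsilon$. For large $C$, therefore, $\Delta_p(b_q)\le K^3\varepsilon$. The terms $s=0$ and $s=j$ of (11), together with (10), give (12). ∎

**Lemma 4.3.** *A fixed denominator of degree $d'$ fits the random polynomial $p$ with probability at most $\eta^{h/4}$.*

*Proof.* Put $\tau=K^3\eta\le1$, and assume that $q$ fits at least one $p$. For each such $p$ there is $a\in\operatorname{span}\{z,\dots,z^j\}$ with $\|\beta-ap\|\le\tau$. The polynomial $z^ja$ is orthogonal to this span, and $|p|\ge1/2$ on the circle. Hence
$$\|a\|/2\le\operatorname{dist}(z^jap,E_p)\le K^3+1 .$$
It follows that $\|a\|\le4K^3$ and $\|\beta\|\le7K^3$.

We next show that $\beta$ is not too small on half of the circle. Integrals are taken with respect to normalized arc length. Jensen's formula for each factor of $b_q$ gives
$$\int\log|\beta|\ge(d-d')\log R\ge-\log K .$$
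Also $\int\log^+|\beta|\le\frac12\log(1+\|\beta\|^2)\le4\log K$, so $\int\log^-|\beta|\le5\log K$. The set $\Theta=\{|\beta|\ge K^{-10}\}$ therefore has measure at least $1/2$. It depends only on $q$.

Cover the ball $\|a\|\le4K^3$ in $\mathbb C^j$ by at most $(1+8/\eta)^{2j}\le\eta^{-4j}$ balls of radius $\tau$. Suppose that $q$ fits $p$ and $p'$, with multipliers $a$ and $a'$ in the same ball. The identity
$$\beta(p-p')=(\beta-a'p')p-(\beta-ap)p'+(a'-a)pp'$$
gives $\|\beta(p-p')\|\le8\tau$. Hence $\|\mathbf 1_\Theta(p-p')\|_{L^2}\le8K^{13}\eta$.

Consider the quadratic form $\|\mathbf 1_\Theta y\|_{L^2}^2$ on $\operatorname{span}\{z^{d-h},\dots,z^{d-1}\}$. Its eigenvalues lie in $[0,1]$ and its trace is at least $h/2$. So the number $r$ of eigenvalues that are at least $1/4$ satisfies $r\ge h/3$. The projection of $p-p'$ onto the corresponding eigenvectors has norm at most $t=16K^{13}\eta$.

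For large $C$,
$$3t/r_0=96\sqrt h\,K^{13}\eta\le K^{16}\eta\le\eta^{1/2}.$$
A ball of radius $t$ in $\mathbb C^r$ has volume $\pi^rt^{2r}/r!$. The polynomials $p$ belonging to one ball of the cover thus have probability at most
$$\binom hr\Big(\frac t{r_0}\Big)^{2r}\le\Big(\frac{3t}{r_0}\Big)^{2h/3}\le\eta^{h/3}.$$
Summing over the cover gives $\eta^{h/3-4j}\le\eta^{h/4}$. ∎

### 4.3 What the queries reveal

Call a linear combination of the entries of $X(\lambda)$, with $|\lambda|\le1$, a *scalar query*. Let $\operatorname{Prob}_p$ denote the law of $X$ given $p$. Let $\operatorname{Prob}_0$ be the law obtained by replacing $A$ with the identity; it does not depend on $p$.

**Lemma 4.4.** *Suppose that a deterministic adaptive algorithm makes at most $\sigma$ scalar queries. For every $p$ and every event $\mathcal E$ determined by the answers,*
$$\operatorname{Prob}_p(\mathcal E)\le\eta^{-18j\sigma/h}\operatorname{Prob}_0(\mathcal E).$$

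*Proof.* Let $x^{(1)},\dots,x^{(N)}$ be the functionals that define the entries of $X$. For $\psi\in H^2(\mathbb C^N)$, put $\mathbf x[\psi]=\sum_rx^{(r)}[\psi_r]$. A scalar query returns $\mathbf x[\psi]$ for a function of the form
$$\psi(z)=\frac{v}{1-\lambda z/R},\qquad v\in\mathbb C^N,$$
which is an eigenvector of $T$. Whatever the answers are, the span $S$ of the queries is therefore $T$-invariant.

Discard linearly dependent queries and add others so that $\dim S=\sigma$. Orthonormalize them in order, obtaining $\psi_1,\dots,\psi_\sigma$. The answers are equivalent to $y_i=\mathbf x[\psi_i]$, and $\psi_i$ is a function of $y_1,\dots,y_{i-1}$.

Under $\operatorname{Prob}_0$, the vector $y$ is standard Gaussian. Under $\operatorname{Prob}_p$, successive conditioning shows that the law of $y_i$ given its predecessors is the same as if $\psi_1,\dots,\psi_i$ had been fixed in advance. Multiplying these conditional densities, we find that the density at $y$ is that of a centred Gaussian with covariance
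$$V=I-(1-\eta^2)B .$$
Here $B=B(y)$ is the Gram matrix of the functions $\Pi\psi_i$, with $\Pi$ applied entrywise, and $0\preceq B\preceq I$.

We have $V\preceq I$, and $1-(1-\eta^2)\theta\ge\eta^{2\theta}$ for $\theta\in[0,1]$. The ratio of the two densities thus satisfies
$$\frac{\exp(-y^*(V^{-1}-I)y)}{\det V}\le\eta^{-2\operatorname{tr}B}. \tag{13}$$

It remains to bound $\operatorname{tr}B$ for every $y$. Write $p=z^hp_0$, let $P_S$ be the orthogonal projection onto $S$, and put
$$\mu_t=\sum_{r=1}^N\|P_S(z^tp_0e_r)\|^2\qquad(t\ge0).$$
Since $T$ is a contraction that maps $S$ into itself,
$$\|P_S(z\psi)\|=\max_{\chi\in S,\ \|\chi\|\le1}|\langle\psi,T\chi\rangle|\le\|P_S\psi\| .$$
So $\mu_t$ is nonincreasing. Bessel's inequality gives
$$\sum_{t\ge0}\mu_t\le\sum_i\|\bar p_0\psi_i\|_{L^2}^2\le9\sigma/4.$$
Hence $\mu_t\le9\sigma/(4h)$ for $t\ge h$.

Finally, the Gram matrix of $zp,\dots,z^jp$ is at least $I/4$. Thus $\|\Pi\varphi\|^2\le4\sum_{s=1}^j|\langle\varphi,z^sp\rangle|^2$ for all $\varphi$, and
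$$\operatorname{tr}B\le4\sum_{s=1}^j\mu_{h+s}\le9j\sigma/h .$$
Insert this in (13) and integrate over $\mathcal E$. ∎

The monotonicity of $\mu_t$ is what limits adaptivity. Point evaluations cannot see the hidden relations better than they see the $h$ downward shifts of $p$, and all these shifts draw on the same budget of $\sigma$ dimensions.

### 4.4 Proof of the lower bounds in Theorem 1.1

Run a correct algorithm with $Q$ queries on the random function $F$. It can be simulated with $\sigma=Q$ scalar queries in the first three models, and with $\sigma=kQ$ in the two-sided model. By Lemmas 4.1 and 4.2, its output fits $p$ with probability at least
$$\tfrac23\cdot0.98-0.03>\tfrac12 .$$

Fix the random seed and apply Lemma 4.4, for each $p$, to the event that the output fits $p$. Under $\operatorname{Prob}_0$ the output is independent of $p$, so Lemma 4.3 applies. Averaging over $p$ and the seed gives
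$$\tfrac12\le\eta^{\,h/4-18j\sigma/h}.$$
As $\eta\le1/2$, the exponent is at most one. Using $h\ge8$, $h\ge d/3$ and $j\le65\gamma d$, we conclude that
$$\sigma\ge\frac{h^2}{144j}\ge10^{-5}\,\frac d\gamma .$$
Since $k\le4/\sqrt\gamma$, all four lower bounds follow. ∎

**Remark 4.5.** Theorem 1.1 also holds if the output must consist of support points and weights, as in [8], whose barycentric interpolant has uniform Frobenius error at most $\varepsilon^{1-\gamma}$ on the closed disc.

For the lower bounds, such an interpolant has no poles in the closed disc. Deleting the zeros of the barycentric denominator that lie there gives a $q$ satisfying (1).

For the upper bounds, let $q$ be the output of Algorithm 1. On the circle, the error of the best $P/q$ has the same pointwise norm as $b_q(T)F$. The $s$th coefficient of that function has norm at most $\|T^sF\|\le\rho^{-s}$. So the uniform error is at most
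$$\sqrt D\,e_d(F,q)+\varepsilon/(1-1/\rho).$$
Choose $z_0,\dots,z_d$ on the circle to maximize the modulus of the interpolation determinant of $\{P/q:\deg P\le d\}$, and set $w_i=q(z_i)/\prod_{s\ne i}(z_i-z_s)$. This requires no further queries. The Lebesgue constant is at most $d+1$, so (9) gives the claim for large $C$.

## 5 Conclusions

Under (2), and with $d$ proportional to $D$, sketching with about $1/\gamma$ tensorized probes uses the optimal number of scalar queries up to a constant. Dense probes, whole products $F(z)v$ and adaptivity bring no further gain in order. In particular, no method using $O(D)$ queries can guarantee a loss bounded by a constant or a fixed power of $D$. The guarantee of [8] for a fixed number of probes therefore cannot extend to all denominators chosen from the sketch.

Two savings remain possible. A pilot probe reduces the cost from $\ell D$ to $D+O(\ell d)$. Transposed products replace $1/\gamma$ by $1/\sqrt\gamma$, and for complex symmetric $F$ they require no additional access.

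We have not shown that AAA finds the near-minimizers used in Algorithm 1, although Theorem 3.5 applies to any denominator it returns whose zeros lie outside the closed disc. Our constants are far from practical values, and (7) is informative only for $N>8$. We have also not determined the correct dependence on $D$ when $d$ is much smaller than $D$, or the exact complexity for losses below $D^C$.
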